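# The Exact Price of Guaranteeing Fairness through Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on data obfuscated with local differential privacy (LDP) often turn out fairer, and LDP has been proposed as a fairness intervention. Makhlouf, Stefanović, Arcolezi and Palamidessi proved guarantees of this kind for binary randomized response, and showed that the one for statistical disparity fails when the data contain proxies. Working in their framework, we determine what *any* local mechanism fixed in advance can guarantee. We allow any number of sensitive attributes and make no assumption on the data distribution.

We first prove a zero–one law. Without shared randomness, a mechanism that respects unanimous labels either never changes the model, always makes it constant, or turns some almost perfectly fair model into an almost maximally unfair one. With a shared random seed, in contrast, a mechanism can multiply the disparity by a prescribed factor $\kappa\in[0,1]$ on every distribution, at every privacy level. We compute the minimax excess error of this guarantee on large feature domains. It is $0$ for conditional statistical disparity, $(1-\kappa)/3$ for statistical disparity, and $(1-\kappa)/2$ for equal opportunity and for accuracy equality. In particular, no such mechanism enforces equal opportunity more cheaply, in the worst case, than replacing the predictions by coin flips.

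## 1 Introduction

In the local model of differential privacy, users randomize their own records because they do not trust the server. The same users have little reason to expect that the server will enforce fairness. It would therefore be valuable if the randomization alone made the trained model fairer. Experiments suggest that it often does [2, 3, 4].

Makhlouf et al. [1] began the formal study of this effect. They apply randomized response (RR) to one binary sensitive attribute, train the majority-vote classifier on the obfuscated data, and evaluate it on the true data. They show that its conditional statistical disparity always lies between zero and that of the non-private model. They prove the same for statistical disparity when there are no proxies and discrimination has a uniform direction. With proxies, they give an example in which RR reverses and increases the disparity. They leave multidimensional data and overall accuracy equality to future work.

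A mechanism can do much more than flip the sensitive attribute. It can also randomize the proxies and the label, in a way that depends on the whole record. This leads to the question studied here. *Can some local mechanism guarantee a fairer model on every distribution, and what must the guarantee cost?* Our answer has three parts.

1. **Ordinary mechanisms cannot.** Without shared randomness, and under a unanimity condition, a mechanism can avoid maximal harm only by having no effect or by making the model constant (Theorem 4.3).
2. **Mechanisms with a shared seed can.** For every $\varepsilon>0$, one explicit $\varepsilon$-LDP mechanism makes the trained model satisfy statistical parity among all intersectional groups, on every distribution. Parity is exact on average over the seed. The error exceeds that of the best fair classifier by at most $1/3$.
3. **This cost is unavoidable.** No mechanism, private or not, improves on $1/3$. For equal opportunity and accuracy equality, none improves on the trivial value $1/2$ (Theorem 4.1).

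The lower bounds are the main technical contribution. They rest on an invariant. On a family of long-tailed populations, the gap between the acceptance rates of qualified and unqualified members of a group is determined by the mechanism, whatever the group sizes and base rates. A mechanism therefore cannot intervene on unfair data and leave fair data alone. Detailed proofs are in Appendix A.

## 2 Related Work

**Central differential privacy.** Cummings et al. [5] show that pure differential privacy, exact equal opportunity and nontrivial accuracy are incompatible. Mangold et al. [6] show that, for strongly convex learning, the effect of privacy on fairness vanishes as the sample grows. Sanyal et al. [7] prove a trade-off on long-tailed data, building on Feldman [8]. We borrow from [7, 8] the idea of randomly labelled long-tailed populations. Our obstruction is of a different kind, since it persists with infinitely many samples and for every $\varepsilon$.

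**Local differential privacy.** The closest works are [1] and Ghoukasian and Asoodeh [4]. The latter optimize the mechanism on the sensitive attribute, for a given distribution, to reduce the disparity of the labels. They transfer the gain to classifiers that satisfy a discrimination–accuracy optimality condition. They also note that no local counterpart of the central incompatibility results is known. Theorem 4.1 provides one for models trained directly on obfuscated data. Mozannar et al. [9] study a different setting, in which the server actively enforces fairness.

**Pre-processing.** FairRR [10] randomizes labels so that the Bayes classifier becomes the optimal fair classifier. Its flipping probabilities depend on the data distribution, and our lower bounds show that some such dependence is necessary. User-side manipulation for fairness is also studied as collective action [11].

Lechner et al. [12] show that no fixed nontrivial representation makes all classifiers fair on all distributions. Asiaee and Aryan [13] show that a fixed classifier generally loses parity when base rates shift, because acceptance rates depend on base rates with slope equal to the true positive rate minus the false positive rate. In our setting the classifier is retrained on each distribution, which is why parity can be guaranteed. Our invariant says that retraining nevertheless cannot adjust that slope.

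## 3 Preliminaries and Notation

### 3.1 The framework

A record is a triple $(A,X,Y)$. The sensitive value $A$ lies in a finite set $\mathcal A$ with at least two elements, called *groups*. It may be a tuple of attributes. The other features $X$ lie in a set $\mathcal X$ of size $N$, and $Y\in\{-1,+1\}$. The elements $z=(a,x)$ of $\mathcal Z=\mathcal A\times\mathcal X$ are called *cells*, and $\mathcal Z_a=\{a\}\times\mathcal X$. For a distribution $P$ of records, put

$$\mu(z)=P(z,+)+P(z,-),\qquad \Delta(z)=P(z,+)-P(z,-),\qquad \Gamma(z)=\Delta(z)/\mu(z),$$

$$\pi_a=P[A=a],\qquad \bar y_a=\mathbb E[Y\mid A=a],\qquad \bar y=\mathbb E[Y].$$

A *local mechanism* is a Markov kernel $K$ from records to records, which each user applies independently. In a *seeded* mechanism, the kernel is selected by a random seed that all users share. Neither the mechanism nor the seed depends on $P$. We write $\Delta'$ for the analogue of $\Delta$ in the obfuscated distribution, and we set $\operatorname{sgn}0=+1$.

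**Assumption 3.1.** The baseline model predicts $\hat Y(z)=\operatorname{sgn}\Delta(z)$. The LDP model predicts $\hat Y'(z)=\operatorname{sgn}\Delta'(z)$. Both are evaluated on true records drawn from $P$.

This is the model of [1]. As there, frequencies in the obfuscated data are identified with their expectations. Hence $\hat Y'(z)=\operatorname{sgn}\ell_z(P)$, where

$$\ell_z(P)=\sum_{w\in\mathcal Z}\sum_{y=\pm}c_z(w,y)P(w,y),\qquad c_z(w,y)=K(z,+\mid w,y)-K(z,-\mid w,y).$$

More generally, a *linear pipeline* is a rule $\hat Y'(z)=\operatorname{sgn}\ell_z(P)$ with arbitrary random real coefficients $c_z(w,y)$ whose law does not depend on $P$. Our lower bounds hold for all linear pipelines. They therefore also cover reports in any alphabet followed by linear debiasing, fixed kernel smoothing, fixed or random decision thresholds, and obfuscation of the test input.

### 3.2 Local Differential Privacy

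A mechanism is *$\varepsilon$-LDP* if $K(o\mid r)\le e^\varepsilon K(o\mid r')$ for every seed, all records $r,r'$ and every output $o$. This protects the whole record, even when the seed is public.

### 3.3 Fairness

Each metric is the difference, between two groups, of one of the following quantities. The first three are those of [1].

- **Statistical disparity (SD):** $\mathbb P[\hat Y=1\mid A=a]$.
- **Conditional statistical disparity (CSD):** $\mathbb P[\hat Y=1\mid A=a,X=x]$, for each $x$.
- **Equal opportunity difference (EOD):** $\mathbb P[\hat Y=1\mid A=a,Y=1]$.
- **Overall accuracy difference (OAD):** $\mathbb P[\hat Y=Y\mid A=a]$.

We write $F$ for the value of a metric in the baseline model and $F'$ for its value in the LDP model. Probabilities include the seed. A requirement on a metric applies to all pairs of groups, and all $x$, for which the metric is defined.

**Definition 3.2.** Let $\kappa\in[0,1]$. A mechanism is *$\kappa$-contracting* for $F$ if, for every $P$, the value $F'$ lies between $0$ and $\kappa F$.

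The case $\kappa=1$ is the sandwich property of [1], and the case $\kappa=0$ is exact fairness.

**Definition 3.3.** Let $\mathrm{OPT}_F(P)$ be the least error of a possibly randomized classifier on $\mathcal Z$ for which the metric $F$ vanishes. The *regret* of a mechanism is

$$\sup_P\big(\mathbb P[\hat Y'\ne Y]-\mathrm{OPT}_F(P)\big).$$

The *price* $\mathrm{Price}_F(\kappa)$ is the infimum of the regret over all seeded $\varepsilon$-LDP mechanisms that are $\kappa$-contracting for $F$.

The benchmark is itself fair, so the price excludes the usual cost of imposing a fairness constraint.

## 4 Quantitative Analysis of the Price of Fairness

**Theorem 4.1 (Main theorem).** *There is an absolute constant $C$ with the following property. Let $N\ge16$ and $\delta_N=C\log\log N/\log N$. For every $\varepsilon>0$, every $\kappa\in[0,1]$ and any number of groups,*

1. $\mathrm{Price}_{\rm CSD}(\kappa)=0$;
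2. $\dfrac{1-\kappa}{3}-\delta_N\le \mathrm{Price}_{\rm SD}(\kappa)\le\dfrac{1-\kappa}{3}$;
3. $\dfrac{1-\kappa}{2}-\delta_N\le \mathrm{Price}_{F}(\kappa)\le\dfrac{1-\kappa}{2}$ *for* $F\in\{{\rm EOD},{\rm OAD}\}$.

*The upper bounds are achieved with $F'=\kappa F$ on every distribution. The lower bounds hold for every linear pipeline that satisfies $|F'|\le\kappa|F|$ on every distribution, whether or not it is private.*

For $d$ binary features, $\delta_N=O(\log d/d)$. The next lemma explains why $\varepsilon$ does not appear in the bounds. It uses the standard device of sampling one coordinate and reporting one biased bit [14, 15].

**Lemma 4.2.** *For each cell $z$, let $v_z$ be a function from records to $[-1,1]$, and let $\rho=\tanh(\varepsilon/2)$. On input $(w,y)$, output a uniformly random cell $z$ together with a label $y'\in\{-1,+1\}$ of mean $\rho\,v_z(w,y)$. This mechanism is $\varepsilon$-LDP, and $\hat Y'(z)=\operatorname{sgn}\mathbb E_P[v_z]$.*

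### 4.1 Mechanisms without a seed

Call an unseeded mechanism *unanimous* if, whenever all records of $P$ have the same label $y$, we have $y\,\ell_z(P)>0$ at every cell of positive mass. This holds for every mechanism that never changes the label and keeps each record intact with positive probability.

**Theorem 4.3 (Zero–one law).** *Suppose that there are two groups and $N\ge3$. Every unanimous unseeded mechanism has one of the following properties.*

1. *For every $P$, $\hat Y'=\hat Y$.*
2. *For every $P$, the model $\hat Y'$ gives all cells the same decision.*
3. *For every $\delta>0$, some $P$ has $|{\rm SD}|,|{\rm EOD}|\le\delta$ and $|{\rm SD}'|,|{\rm EOD}'|\ge1-\delta$.*

**Discussion.** For $0<\varepsilon<\infty$, binary RR and the independent and combined variants of [3] change some decisions and can produce nonconstant models. They therefore fall in case 3. Case 1 is compatible with privacy. For example, keeping $(A,Y)$ with probability $\lambda>0$, and otherwise resampling the pair uniformly, gives $\Delta'=\lambda\Delta$. Only case 2 is compatible with a contraction factor $\kappa<1$ for SD or EOD.

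### 4.2 Mechanisms with a seed

Independently for each cell $z=(a,x)$, the seed draws a *role* and a threshold $t$ uniform on $[-1,1]$. These determine the function $v_z$ of Lemma 4.2, as shown in Table 1. The last column follows from $\mathbb E_t\operatorname{sgn}(s-t)=s$ for $s\in[-1,1]$.

**Table 1.** Roles of a cell $z=(a,x)$. The user's record is $(w,y)$, with $w=(a_w,x_w)$.

| Role | $v_z(w,y)$ | Mean of $\hat Y'(z)$ when $\mu(z)>0$ |
|---|---|---|
| copy | $y\,\mathbf 1[w=z]$ | $\hat Y(z)$ |
| erase | $y\,\mathbf 1[x_w=x]$ | $\operatorname{sgn}\sum_{a'}\Delta(a',x)$ |
| coin | $t$ | $0$ |
| match | $\frac12(y-t)\,\mathbf 1[w=z]$ | $\Gamma(z)$ |
| offset | $\frac12(t-y)\,\mathbf 1[a_w=a]$ | $-\bar y_a$ |
| majority | $y$ | $\operatorname{sgn}\bar y$ |
| mirror | $\frac12(y-t)\,\mathbf 1[a_w\ne a]$ | $\bar y_{1-a}$ (two groups, both present) |

The *parity mechanism* chooses each of the roles match, offset and majority with probability $1/3$. Its mean prediction is

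$$f(a,x)=\tfrac13\big(\Gamma(a,x)-\bar y_a+\operatorname{sgn}\bar y\big).\tag{1}$$

The first two terms cancel on average within each group. Every group therefore has the same acceptance rate, whatever proxies the data contain.

**Proposition 4.4.** *The parity mechanism has ${\rm SD}'=0$ and regret at most $1/3$. It also has the following two properties.*

1. *Fix $P$ and a group $a$. The probability over the seed that the group's acceptance rate deviates from the common mean by $s$ or more is at most $2\exp(-2s^2/\max_xP[X=x\mid A=a])$.*
2. *Suppose that the model is the empirical majority vote on the reports of $n$ independent users, and put $\zeta=\rho^{-1}\sqrt{|\mathcal Z|/n}$. On average over the seed and the sample, $|{\rm SD}'|\le 4N\zeta(1/\pi_a+1/\pi_{a'})$ for groups $a,a'$, and the error is at most $\mathrm{OPT}_{\rm SD}(P)+1/3+5|\mathcal Z|\zeta$.*

### 4.3 An invariant of linear pipelines

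The lower bounds use two groups, $0$ and $1$. Let $m\ge9$ be an integer with $m^{41m}\le N$, and put

$$\gamma=1/m,\qquad B=m^{20},\qquad \tau_l=\frac1{mB^l}\quad(l=1,\dots,m).$$

Each group $a$ has $m+1$ *components* $j=(a,i)$, where $i=0,\dots,m$. Component $j$ is the following random measure on $\mathcal Z_a$:

$$\nu_j(z)=\sum_{l=1}^m\tau_l\,n_{j,l}(z),\qquad n_{j,l}(z)\sim\mathrm{Poisson}(B^l/N).$$

It has about $B^l$ atoms of size $\tau_l$. As in a Zipf law, every scale carries the same expected mass. We also draw $U_j^+$ and $U_j^-$ uniformly from $[1,1+\gamma]$. All these variables are independent of each other and of the seed.

A *design* $b$ assigns weights $b_j^+,b_j^-\in[\gamma^5,1]$ to each component. It defines a random measure on records, and an acceptance rate for each component:

$$Q_b(z,y)=\sum_jb_j^yU_j^y\,\nu_j(z),\qquad \alpha_j(b)=\mathbb E\sum_z\nu_j(z)\,\mathbf 1[\ell_z(Q_b)\ge0].$$

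The expectation is over the seed, the components and $U$. Since $\nu_j$ has expected mass $1$, we have $0\le\alpha_j(b)\le1$.

**Lemma 4.5 (Invariance).** *For every linear pipeline there are functions $\varphi_0,\varphi_1,\psi_0,\psi_1$ with the following properties.*

1. *For every design $b$ and every component $j=(a,i)$,*
$$\big|\alpha_j(b)-\varphi_a(b_j^+/b_j^-)-\psi_a(b)\big|\le5\gamma.$$
2. *Suppose that $b$ and $b'$ differ only in the entry $b^-_{(a,0)}$, by at most $\gamma^2$, and that $b^-_{(a,i)}=1$ for all $i\ge1$. Then $|\psi_{a'}(b)-\psi_{a'}(b')|\le5\gamma$ for $a'=0,1$.*

Call a component *qualified* if $b_j^+/b_j^-=1/\gamma$, and *unqualified* if this ratio is $\gamma$. By part 1, the acceptance rates of a qualified and an unqualified component of group $a$ differ by

$$J_a=\varphi_a(1/\gamma)-\varphi_a(\gamma),\tag{2}$$

up to $10\gamma$, in *every* design. Accuracy on fair designs requires $J_a$ to be large. Fairness on other designs requires it to be small. This conflict gives the lower bounds of Theorem 4.1.

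### 4.4 Two refinements for statistical disparity

The lower bound $1/3$ uses a small minority group. A large price remains when the groups have equal size.

**Theorem 4.6 (Groups of nearly equal size).** *Suppose that there are two groups and $\delta_N\le\xi<1/2$. Restrict Definitions 3.2 and 3.3 to distributions with $|\pi_1-1/2|\le\xi$. Then the price for SD lies between $(1-\kappa)/4-\delta_N$ and $(1-\kappa)(1/4+\xi^2)$.*

To do better than coin flips, a mechanism must alter the non-sensitive features.

**Proposition 4.7.** *Let $N\ge4$. A seeded mechanism that never changes $X$ and is $\kappa$-contracting for SD has regret at least $(1-\kappa)/2$.*

## 5 Example and Discussion

Table 2 uses the distribution S5 of [1], on which RR reverses and increases discrimination. The entries are computed from the probabilities tabulated there.

**Table 2.** Statistical disparity and error on S5.

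| Model | Disparity | Error |
|---|---|---|
| Baseline | $0.40$ | $0.230$ |
| RR with $e^\varepsilon\le1.4$ | $-0.48$ | $0.330$ |
| Parity mechanism, any $\varepsilon>0$ | $0$ | $0.418$ |
| Best classifier with statistical parity | $0$ | $0.275$ |

The parity mechanism removes the disparity at a substantial cost, and Theorem 4.1 shows that no mechanism has a better worst case. The improvements at little cost in accuracy reported in [2, 3] therefore cannot be turned into distribution-free guarantees.

The order of the prices is also notable. Equal opportunity is usually regarded as more compatible with accuracy than statistical parity, although it can force trivial accuracy on some distributions [16]. Here it is the more expensive of the two. Moreover, the loss occurs on distributions where a classifier satisfying equal opportunity is almost perfect.

## 6 Conclusion

We have determined the minimax cost of guaranteeing a reduction in disparity by local obfuscation. The result covers all mechanisms fixed in advance, all privacy levels and any number of sensitive attributes, for the three metrics of [1] and for accuracy equality.

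The lower bounds concern the population model of [1] and other linear pipelines. They do not apply to mechanisms tuned on the data, or to servers that enforce fairness themselves. The bound for EOD uses populations in which positive labels are rare. Our finite-sample guarantee needs a sample polynomial in the number of cells. The prices for restricted hypothesis classes, and for mechanisms that know the base rates, remain open.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.2

Every output has probability between $(1-\rho)/(2|\mathcal Z|)$ and $(1+\rho)/(2|\mathcal Z|)$, and $(1+\rho)/(1-\rho)=e^\varepsilon$. The coefficients of $\ell_z$ are $c_z=\rho v_z/|\mathcal Z|$, so $\ell_z(P)$ is a positive multiple of $\mathbb E_P[v_z]$. ∎

### A.2 Proof of Theorem 4.3

Suppose that property 3 fails for some $\delta\in(0,1)$. We regard $\ell_z$ and $\Delta(z)$ as linear forms on measures. By unanimity, no $\ell_z$ is zero. Write $u\sim v$ if $\ell_u$ is a positive multiple of $\ell_v$.

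**Claim.** *If $u$ and $v$ lie in different groups, then either $u\sim v$, or both $\ell_u$ and $\ell_v$ lie in the span of $\Delta(u)$ and $\Delta(v)$.*

Let $O$ be the set of strictly positive measures in which, for each label, $u$ and $v$ each carry more than a fraction $1-\delta/2$ of their group's mass with that label. Normalize any such measure. A deterministic classifier that agrees on $u$ and $v$ then has SD and EOD at most $\delta$ in absolute value. One that disagrees has both at least $1-\delta$ in absolute value.

Let $O_+$ be the subset of $O$ where $\Delta(u)$ and $\Delta(v)$ are both positive, and $O_-$ the subset where both are negative. These sets are nonempty, open and convex. On them the baseline agrees on $u$ and $v$. Since property 3 fails, $\operatorname{sgn}\ell_u=\operatorname{sgn}\ell_v$ on $O_+\cup O_-$.

Suppose that one of the two forms vanishes at a point of $O_+\cup O_-$. Then the half-spaces $\{\ell_u\ge0\}$ and $\{\ell_v\ge0\}$ coincide near a boundary point, so $u\sim v$.

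Otherwise each form has a constant strict sign on each of the two sets. The closure of $O_+$ contains the uniform distribution on $(u,+)$ and $(v,+)$. By unanimity, both forms are therefore positive on $O_+$. Likewise, both are negative on $O_-$. The points of $O$ with $\Delta(u)=\Delta(v)=0$ lie in both closures, so both forms vanish there. These points form a nonempty open subset of the subspace $\{\Delta(u)=\Delta(v)=0\}$. Hence both forms vanish on that subspace, which proves the claim.

Now suppose that $v\sim v'$ for two distinct cells of one group, and let $u$ lie in the other group. If $u\not\sim v$, the claim for $(u,v)$ and for $(u,v')$ shows that $\ell_v$ is a multiple of $\Delta(u)$. This contradicts unanimity for the point mass on $(v,+)$. So every cell of the other group is equivalent to $v$. Repeating the argument with the groups exchanged shows that all cells are equivalent, which gives property 2.

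In the remaining case, each cell $z$ is equivalent to at most one cell of the other group. Since $N\ge3$, there are two cells of that group to which it is not equivalent. Applying the claim to both shows that $\ell_z$ is a multiple of $\Delta(z)$. The multiple is positive by unanimity, which gives property 1. ∎

### A.3 Proof of Proposition 4.4

A classifier with mean prediction $g:\mathcal Z\to[-1,1]$ has error $(1-\mathbb E[g\Gamma])/2$. The function $f$ in (1) has mean $\operatorname{sgn}(\bar y)/3$ in every group, so ${\rm SD}'=0$.

Put $V=\mathbb E(\Gamma-\bar y_A)^2=\mathbb E\Gamma^2-\mathbb E\bar y_A^2$ and $s=\sqrt{V+\bar y^2}$. Then $s\le1$, and

$$\mathbb E[f\Gamma]=\tfrac13(V+|\bar y|)\ge s^2/3.$$

Let $g$ satisfy statistical parity, say $\mathbb E[g\mid A]=r$. Then $\mathbb E(g-r)^2\le1-r^2$. Two applications of the Cauchy–Schwarz inequality give

$$\mathbb E[g\Gamma]=\mathbb E[(g-r)(\Gamma-\bar y_A)]+r\bar y\le\sqrt{1-r^2}\sqrt V+|r||\bar y|\le s.$$

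The regret is therefore at most $(s-s^2/3)/2\le1/3$.

Part 1 is Hoeffding's inequality, since the seed is independent across cells.

For part 2, let $(z_i',y_i')$ be the reports, and put

$$T_z=\frac{|\mathcal Z|}{\rho n}\sum_{i=1}^n y_i'\,\mathbf 1[z_i'=z].$$

The empirical decision is $\operatorname{sgn}T_z$. Given the seed, $T_z$ has mean $e_z=\mathbb E_P[v_z]$ and variance at most $\zeta^2$. The decision thus differs from $\operatorname{sgn}e_z$ with probability at most $\min(1,\zeta^2/e_z^2)$.

For the roles match and offset, $|e_z|\ge\mu(z)|t-t_0|/2$, where $t_0$ is $\Gamma(z)$ or $\bar y_a$ respectively. Integrating over $t$ bounds the probability of a changed decision by $4\zeta/\mu(z)$. These roles therefore change the acceptance rate of group $a$ by at most $4N\zeta/\pi_a$, and the error by at most $4|\mathcal Z|\zeta$.

Given the role majority, the law of $T_z$ is the same for all cells. This role adds no disparity, and it adds at most $|\bar y|\min(1,\zeta^2/\bar y^2)\le\zeta$ to the error. ∎

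### A.4 Upper bounds in Theorems 4.1 and 4.6

Suppose that some distribution of roles gives $F'=0$ and regret at most $R$. Use the role copy with probability $\kappa$, and that distribution otherwise. The metrics and the error are affine in the mean prediction, and the baseline error is at most $\mathrm{OPT}_F(P)$. The mixture therefore has $F'=\kappa F$ and regret at most $(1-\kappa)R$. It remains to treat $\kappa=0$.

- **CSD.** The role erase gives the best classifier that depends only on $x$. Its regret is $0$.
- **SD.** Apply Proposition 4.4.
- **EOD and OAD.** The role coin gives $F'=0$ and error $1/2$.

For Theorem 4.6, choose match and mirror with probability $1/2$ each. The mean prediction $f=(\Gamma+\bar y_{1-A})/2$ has the same average in both groups, and $\mathbb E[f\Gamma]=(\mathbb E\Gamma^2+\bar y_0\bar y_1)/2$.

Put $D=\bar y_1-\bar y_0$, and let $g$ satisfy $\mathbb E[g\mid A]=r$. Then

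$$\mathbb E(\Gamma-g)^2\ge\sum_a\pi_a(\bar y_a-r)^2\ge\pi_0\pi_1D^2,\qquad -\bar y_0\bar y_1\le D^2/4.$$

It follows that

$$2\,\mathbb E[(g-f)\Gamma]=\mathbb Eg^2-\mathbb E(\Gamma-g)^2-\bar y_0\bar y_1\le1+(\tfrac14-\pi_0\pi_1)D^2\le1+4\xi^2.$$

The regret is at most $1/4+\xi^2$. ∎

### A.5 Proof of Lemma 4.5

We use an elementary bound. Let $U_1,U_2,\dots$ be finitely many independent variables, uniform on $[1,1+\gamma]$, and let $t_1,t_2,\dots$ be real numbers, not all zero. Conditioning on all variables except one with the largest coefficient in absolute value gives

$$\mathbb P\Big[\big|\textstyle\sum_it_iU_i\big|\le\theta\Big]\le\frac{2\theta}{\gamma\max_i|t_i|}.\tag{3}$$

**Step 1: separating one atom from the population.** Fix a group $a$. Draw $z$ uniformly from $\mathcal Z_a$ and $l$ uniformly from $\{1,\dots,m\}$, independently of everything else. For every component $j'$ of either group, and for $j=(a,i)$, define

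$$g_{j'}^y=\sum_wc_z(w,y)\,\nu_{j'}(w),$$

$$G(b)=\ell_z(Q_b)=\sum_{j',y}b_{j'}^yU_{j'}^y\,g_{j'}^y,\qquad S_j(b)=\sum_yb_j^yU_j^y\,c_z(z,y).$$

A Poisson variable $n$ of mean $\lambda$ satisfies $\mathbb E[n\,h(n)]=\lambda\,\mathbb E[h(n+1)]$ for bounded $h$ (the Stein–Chen identity). Increasing $n_{j,l}(z)$ by one adds $\tau_lS_j(b)$ to $\ell_z(Q_b)$. Apply the identity to each term in the definition of $\alpha_j(b)$. Since $\tau_lB^l/N=1/(mN)$, we obtain

$$\alpha_j(b)=\mathbb P\big[G(b)+\tau_lS_j(b)\ge0\big].\tag{4}$$

The term $G(b)$ depends on neither $j$ nor $l$.

**Step 2: the sizes of the two terms.** Put $g^*=\max_{j',y}|g_{j'}^y|$ and $s^*=\max_y|c_z(z,y)|$. These quantities do not depend on $b$, $j$, $l$ or $U$. Outside an event of probability at most $4\gamma$,

$$\gamma^7g^*\le|G(b)|\le\gamma^{-2}g^*,\qquad \gamma^7s^*\le|S_j(b)|\le\gamma^{-2}s^*.\tag{5}$$

The upper bounds always hold, because each sum has at most $4(m+1)$ terms, each factor $bU$ is at most $2$, and $8(m+1)\le m^2$. All entries of $b$ are at least $\gamma^5$, so by (3) each lower bound fails with probability at most $2\gamma$. If $g^*=0$ or $s^*=0$, the corresponding bounds are trivial.

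**Step 3: one term dominates at all but one scale.** Define the disjoint events

$$\mathsf{Own}=\{\tau_ls^*>\gamma^{-10}g^*\},\qquad \mathsf{Rest}=\{\tau_ls^*\le\gamma^{10}g^*\}.$$

They do not depend on $b$, $j$ or $U$. Consecutive values of $\tau_l$ differ by the factor $\gamma^{-20}$. Given $g^*$ and $s^*$, there is thus at most one $l$ for which neither event holds. This case has probability at most $\gamma$.

Assume (5). On $\mathsf{Own}$ we have $\tau_l|S_j(b)|>|G(b)|$, so the event in (4) is equivalent to $S_j(b)\ge0$. On $\mathsf{Rest}$, either $\tau_l|S_j(b)|\le\gamma^8g^*<|G(b)|$, or both terms are zero. In both cases the event in (4) is equivalent to $G(b)\ge0$. Define

$$\varphi_a(r)=\mathbb P\big[\mathsf{Own},\ rU_j^+c_z(z,+)+U_j^-c_z(z,-)\ge0\big],\qquad \psi_a(b)=\mathbb P\big[\mathsf{Rest},\ G(b)\ge0\big].$$

The first probability is the same for every component $j$ of group $a$, since the pairs $(U_j^+,U_j^-)$ have the same law and are independent of the other variables involved. The exceptional events have total probability at most $5\gamma$. This proves part 1.

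**Step 4: part 2.** Draw $z$ from $\mathcal Z_{a'}$. Given the seed and $z$, the variables $g^-_{(a,0)},\dots,g^-_{(a,m)}$ are independent and identically distributed. Put $M=\max_{i\ge1}|g^-_{(a,i)}|$. By symmetry, $|g^-_{(a,0)}|>M$ with probability at most $1/(m+1)$.

Otherwise $|G(b)-G(b')|\le2\gamma^2M$. The two signs can then differ only if $M>0$ and $|G(b)|\le2\gamma^2M$. Since $b^-_{(a,i)}=1$ for $i\ge1$, some variable $U$ has a coefficient of absolute value $M$ in $G(b)$. By (3), the last event has probability at most $4\gamma$. The event $\mathsf{Rest}$ is the same for $b$ and $b'$, so part 2 follows. ∎

### A.6 Lower bounds in Theorems 4.1 and 4.6

Regret is nonnegative, because some distributions have $\mathrm{OPT}_F(P)=0$. This settles CSD. For large enough $C$, it also settles all $N<9^{369}$. For larger $N$, let $m$ be the largest integer with $m^{41m}\le N$. Then $m\ge9$ and $\gamma=O(\log\log N/\log N)$. All constants in $O(\cdot)$ below are absolute.

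**From designs to distributions.** Let $\mathcal E$ be the event that no cell receives two atoms and that every total mass $|\nu_j|$ is within $\gamma$ of $1$.

We have $\operatorname{Var}|\nu_j|=\sum_l\tau_l^2B^l\le1/B$. By Chebyshev's inequality, the condition on masses fails with probability at most $2(m+1)m^2/B\le\gamma$. The number of atoms in a cell is Poisson with mean $\Lambda/N$, where $\Lambda\le4mB^m$. Some cell therefore receives two atoms with probability at most $\Lambda^2/N\le16m^{2-m}\le\gamma$. Hence $\mathbb P[\mathcal E]\ge1-2\gamma$.

On $\mathcal E$, let $P_b$ be the normalization of $Q_b$. Each cell of its support belongs to exactly one component. The records of component $j$ with label $y$ have $Q_b$-mass $b_j^y(1+O(\gamma))$. Moreover,

$$\mathbb E\big[|\nu_j|\,\mathbf 1_{\mathcal E^c}\big]\le\mathbb P[\mathcal E^c]+B^{-1/2}\le3\gamma,$$

so conditioning on $\mathcal E$ changes $\alpha_j(b)$ by $O(\gamma)$. Let $T$ be a nonempty set of pairs $(j,y)$, identified with the corresponding set of records. It follows that

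$$\mathbb E\Big[P_b[\hat Y'=1\mid T]\ \Big|\ \mathcal E\Big]=\frac{\sum_{(j,y)\in T}b_j^y\,\alpha_j(b)}{\sum_{(j,y)\in T}b_j^y}+O(\gamma).\tag{6}$$

Below, "on average" refers to this conditional expectation. Any bound that holds for every distribution also holds on average.

Fix a linear pipeline with regret $R$ for the metric in question. Put $J=(J_0+J_1)/2$, with $J_a$ as in (2). We specify designs by the pairs $(b_j^+,b_j^-)$. Unspecified entries equal $\gamma^5$.

**Accuracy requires $J$ to be large.** In both groups, give component $0$ the weights $(1,\gamma)$ and component $1$ the weights $(\gamma,1)$. Call this the *balanced design*.

The classifier that accepts exactly the components $(a,0)$ has error $O(\gamma)$. In both groups its acceptance rate is $1/2+O(\gamma)$, and its true positive rate and accuracy are $1-O(\gamma)$. We can make its SD or its EOD zero by rejecting each accepted member of the favoured group with probability $O(\gamma)$. We can make its OAD zero by flipping each decision in the more accurate group with probability $O(\gamma)$. Thus $\mathrm{OPT}_F(P_b)=O(\gamma)$ for each of the three metrics.

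By (6) and Lemma 4.5(1), the average error of the pipeline is

$$\tfrac14\sum_{a=0,1}\big(1-\alpha_{(a,0)}+\alpha_{(a,1)}\big)+O(\gamma)=\frac{1-J}2+O(\gamma).$$

Therefore

$$R\ge\frac{1-J}{2}-O(\gamma).\tag{7}$$

**Statistical disparity.** The hypothesis implies $|{\rm SD}'|\le\kappa$ on every distribution. For $\omega\in\{\gamma,1\}$, consider the following design.

| | Component $0$ (qualified) | Component $1$ (unqualified) |
|---|---|---|
| Group $1$ | $(1,\ \gamma)$ | $(\gamma^2,\ \gamma)$ |
| Group $0$ | $(\omega\gamma,\ \omega\gamma^2)$ | $(\omega\gamma,\ \omega)$ |

All but a fraction $O(\gamma)$ of group $1$ lies in component $(1,0)$. All but a fraction $O(\gamma)$ of group $0$ lies in component $(0,1)$. By (6),

$$\alpha_{(1,0)}-\alpha_{(0,1)}\le\kappa+O(\gamma).$$

Lemma 4.5(1) gives $\alpha_{(0,1)}=\alpha_{(0,0)}-J_0+O(\gamma)\le1-J_0+O(\gamma)$. Hence

$$\alpha_{(1,0)}\le1-J_0+\kappa+O(\gamma).\tag{8}$$

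Take $\omega=\gamma$. Then all but a fraction $O(\gamma)$ of the population lies in component $(1,0)$ and has a positive label. Accepting everyone satisfies parity and has error $O(\gamma)$. The pipeline has average error $1-\alpha_{(1,0)}+O(\gamma)$. By (8), $R\ge J_0-\kappa-O(\gamma)$. Exchanging the groups gives the same bound with $J_1$, so

$$R\ge J-\kappa-O(\gamma).$$

Adding twice (7) to this inequality yields $3R\ge1-\kappa-O(\gamma)$.

For Theorem 4.6, take $\omega=1$. In this design and in the balanced design, the two groups have equal total weight. On $\mathcal E$ the ratio of their masses is at most $(1+\gamma)^2/(1-\gamma)$, so $|\pi_1-1/2|\le\gamma\le\xi$. Lemma 4.5(1) gives

$$\alpha_{(1,0)}=\alpha_{(1,1)}+J_1+O(\gamma)\ge J_1-O(\gamma).$$

Together with (8), this gives $J\le(1+\kappa)/2+O(\gamma)$. By (7), $R\ge(1-\kappa)/4-O(\gamma)$.

**Equal opportunity difference.** The hypothesis implies $|{\rm EOD}'|\le\kappa$ on every distribution. We use two designs, $b$ and $b'$. In both, every component $(a,i)$ with $i\ge1$ has weights $(\gamma^5,1)$. The remaining weights are as follows.

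| | Component $(1,0)$ | Component $(0,0)$ |
|---|---|---|
| $b$ | $(\gamma^3,\gamma^4)$, qualified | $(\gamma^3,\gamma^2)$, unqualified |
| $b'$ | $(\gamma^3,\gamma^2)$, unqualified | $(\gamma^3,\gamma^4)$, qualified |

In each group, component $0$ has positive weight $\gamma^3$, and the other components together have positive weight $\gamma^4$. By (6), the average true positive rate of group $a$ is $\alpha_{(a,0)}+O(\gamma)$. Up to $O(\gamma)$, the average values of ${\rm EOD}'$ in the two designs are therefore

$$\varphi_1(1/\gamma)-\varphi_0(\gamma)+\psi_1(b)-\psi_0(b)$$

and

$$\varphi_1(\gamma)-\varphi_0(1/\gamma)+\psi_1(b')-\psi_0(b').$$

We can pass from $b$ to $b'$ by two changes of the kind covered by Lemma 4.5(2). Thus $|\psi_a(b)-\psi_a(b')|\le10\gamma$ for both groups, and the two averages differ by $J_0+J_1+O(\gamma)$. Both averages lie in $[-\kappa,\kappa]$, so $J\le\kappa+O(\gamma)$. By (7), $R\ge(1-\kappa)/2-O(\gamma)$.

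**Overall accuracy difference.** The baseline has accuracy at least $1/2$ in each group. The hypothesis therefore implies $|{\rm OAD}'|\le\kappa/2$ on every distribution.

Give group $a$ its weights from the balanced design, and set all entries of the other group to $1$. Every cell of positive mass in the other group has $\Gamma=O(\gamma)$, so every classifier has accuracy $1/2+O(\gamma)$ there. In group $a$ the pipeline has average accuracy $(1+J_a)/2+O(\gamma)$. Hence $J_a\le\kappa+O(\gamma)$ for $a=0,1$. By (7), $R\ge(1-\kappa)/2-O(\gamma)$. ∎

### A.7 Proof of Proposition 4.7

If the mechanism never changes $X$, then $\ell_{(a,x)}$ involves only records with feature value $x$. Let $p_z^y$ be the probability that the cell $z=(a,x)$ is accepted when $(z,y)$ is the only record of positive mass with feature value $x$. This probability depends neither on that mass nor on the rest of $P$.

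Choose $u,u'\in\mathcal Z_1$ and $v,v'\in\mathcal Z_0$ with four distinct feature values. The uniform distribution on $(u,+)$ and $(v',-)$ gives $p_u^+-p_{v'}^-\le\kappa$. Similarly, $p_v^+-p_{u'}^-\le\kappa$.

The uniform distribution on all four of these records has $\mathrm{OPT}_{\rm SD}=0$. On it, the error of the LDP model is

$$\tfrac14\big(2-p_u^+-p_v^++p_{u'}^-+p_{v'}^-\big)\ge\frac{1-\kappa}{2}.\qquad∎$$
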